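# A one-step induction for the highest-availability VNF assignment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a chain of $p$ Virtual Network Functions sharing $n$ replicas over $m$ nodes, where $p\le n\le pm$ and each function has at most one replica per node. The availability of the chain is measured by the series-parallel product formula. Colares, Benhamiche, Carlinet and Perrot showed that it is maximized by handing out the most available nodes to the functions in turn. We give a short proof that conditions on a single replica, chosen by the pigeonhole principle. The optimality proof needs no preliminary normalization, exchange argument or concavity. We then read the description of all optimal assignments off the equality case.

## KEYWORDS

Network reliability, redundancy allocation, pivotal decomposition

## 1 INTRODUCTION

In a virtualized network, a Service Function Chain (SFC) works only when each of its Virtual Network Functions (VNFs) has a working replica. Replicas are costly, so a placement algorithm needs to know how much availability a given number of them can provide.

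In [4], this question is answered by a greedy algorithm, which supplies the right-hand sides of the cover inequalities in a branch-and-cut method. No statement in [4] is labelled as a theorem. We take as its main theorem the optimality of this algorithm, together with the structure of the optimal assignments (Claims 1–3 and Algorithm 1 there). The proof in [4] first restricts each function to its most available nodes. It then moves a node between two functions and computes the resulting change in availability.

Related questions are classical in reliability theory. In [2, 3], a spare in a series system is shown to be best placed at the weakest component. In [5], components are allocated by means of majorization, and in [8–10] the allocation of identical spares is studied. The theorem of [4] can also be deduced from the optimality of greedy allocation for separable concave objectives [6, 7].

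In this paper, we prove the theorem by one induction, starting directly from an arbitrary assignment. The ingredients are old. The identity we use is the pivotal decomposition [1], and deleting an extreme element before comparing with a balanced object is familiar from proofs of Turán's theorem. The contribution is the choice of pivot, which settles at once which nodes to use and how to share them. We are not aware of an earlier proof along these lines.

Section 2 fixes the notation and Section 3 proves the theorem. Section 4 recalls how it enters the formulation of [4], and Section 5 compares the proof with the earlier arguments.

## 2 PROBLEM DEFINITION

Let $V=\{1,\dots,m\}$ be the set of nodes, numbered so that their availabilities satisfy
$$1>a_1\ge a_2\ge\dots\ge a_m>0.$$
Write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$.

An *assignment* is a list $\mathcal S=(S_1,\dots,S_p)$ of subsets of $V$, called *sections*. The section $S_i$ holds the nodes that host the $i$-th VNF, and different sections may overlap. The *size* of $\mathcal S$ is $|\mathcal S|=\sum_i|S_i|$. As in [4], the availabilities of a section and of an assignment are
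$$a(S)=1-\prod_{v\in S}(1-a_v),\qquad A(\mathcal S)=\prod_{i=1}^p a(S_i). \tag{1}$$
Formula (1) treats all replicas as failing independently, and our results concern this formula.

Given $p\ge1$ and $p\le n\le pm$, an assignment with $p$ sections and size $n$ is *optimal* if it maximizes $A$ among all such assignments. For the induction we allow empty sections, which give $A=0$, and the list with no sections, which has $A=1$. Since $n\ge p$, an optimal assignment has no empty section, so the problem is still that of [4].

An assignment is *balanced* if each of its sections has the form $[t]$ and any two sections differ in size by at most one.

## 3 OPTIMAL ASSIGNMENTS

**Remark 1.** Let $v$ be a node in a section $S$ of $\mathcal S$. Let $\mathcal S'$ be obtained by deleting the whole section $S$, and $\mathcal S''$ by deleting only $v$ from $S$. Multiplying $a(S)=a_v+(1-a_v)\,a(S\setminus\{v\})$ by $A(\mathcal S')$ gives
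$$A(\mathcal S)=a_v\,A(\mathcal S')+(1-a_v)\,A(\mathcal S''),\qquad\text{where } A(\mathcal S')\ge A(\mathcal S''). \tag{2}$$
In words, a working replica takes care of its section, and a failed one might as well be absent.

**Proposition 3.1.** *Let $\mathcal B$ be balanced, and let $\mathcal S$ be an assignment with the same number $p$ of sections and $|\mathcal S|\le|\mathcal B|$. Then $A(\mathcal S)\le A(\mathcal B)$.*

*Proof.* We use induction on $n=|\mathcal B|$, for all $p$ at once. Adding nodes to sections never lowers $A$, so we may assume $|\mathcal S|=n$. If $n=0$, then $\mathcal S=\mathcal B$.

Otherwise, let $[h]$ be a largest section of $\mathcal B$. Then $n>p(h-1)$, so some section of $\mathcal S$ has at least $h$ nodes. This section contains a node $v\ge h$, and $a_v\le a_h$.

Apply Remark 1 to this node $v$ in $\mathcal S$, and to the node $h$ of the section $[h]$ in $\mathcal B$. Both $\mathcal B'$ and $\mathcal B''$ are balanced, and
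$$|\mathcal S'|\le n-h=|\mathcal B'|,\qquad |\mathcal S''|=n-1=|\mathcal B''|.$$
Using (2) and then the induction hypothesis,
$$A(\mathcal S)\;\le\; a_hA(\mathcal S')+(1-a_h)A(\mathcal S'')\;\le\; a_hA(\mathcal B')+(1-a_h)A(\mathcal B'')\;=\;A(\mathcal B).\qquad\square \tag{3}$$

This already proves that the greedy algorithm of [4] is optimal. That algorithm visits the sections cyclically and gives each one the best node it does not yet contain. With ties broken by node number, it reads as follows, and its output is balanced.

**Algorithm 1** ([4]): Greedy assignment of size $n$

> Start with $p$ empty sections.
> For $j=0,\dots,n-1$, add node $\lfloor j/p\rfloor+1$ to section $(j \bmod p)+1$.

Breaking ties differently does not change the availability of any section.

### 3.1 The equality case

The claims of [4] concern *every* optimal assignment. We obtain them by examining when (3) is tight.

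**Theorem 3.2.** *Let $p\ge1$ and $p\le n\le pm$. The output of Algorithm 1 is optimal. Moreover, an assignment $\mathcal S$ with $p$ sections and size $n$ is optimal if and only if*

*(a) each section $S_i$ consists of $|S_i|$ most available nodes, that is, $a_u\le a_v$ whenever $u\notin S_i$ and $v\in S_i$; and*

*(b) any two sections differ in size by at most one.*

*Proof.* The output $\mathcal B$ is optimal by Proposition 3.1. If $\mathcal S$ satisfies (a) and (b), then it has the same section availabilities as $\mathcal B$ up to order, so it is optimal too.

Conversely, suppose $A(\mathcal S)=A(\mathcal B)$. This value is positive, so improving any one section strictly increases $A$. Hence no node can be replaced by a more available one, which is (a).

For (b), we show by induction on $p$ that $\mathcal S$ and $\mathcal B$ have the same section sizes up to order. This is clear for $p=1$. For $p>1$, equality in (3) gives $A(\mathcal S')=A(\mathcal B')>0$. If $|\mathcal S'|<|\mathcal B'|$, adding a node to $\mathcal S'$ would raise its availability above $A(\mathcal B')$, contrary to Proposition 3.1. Thus $|\mathcal S'|=|\mathcal B'|$, and both deleted sections have size $h$. Now $\mathcal S'$ is optimal with $p-1$ sections and $\mathcal B'$ is the corresponding greedy output up to order, so the induction hypothesis applies. $\square$

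Conditions (a) and (b) are Claims 1 and 3 of [4]. They do not depend on the order of the sections, which is Claim 2.

## 4 VALID INEQUALITIES

For completeness, we recall the linearization and the cover inequalities of [4]. The arguments of this section are those of [4], and we claim no simplification of them.

Fix an SFC with $p$ sections and required availability $R$. For $U\subseteq V$ and $q\ge1$, let $\eta(U,q,R)$ be the least size of an assignment with $q$ nonempty sections, all contained in $U$, whose availability is at least $R$. It is infinite if no such assignment exists. By Theorem 3.2 applied to $U$, it is the first $n\in\{q,\dots,q|U|\}$ for which Algorithm 1, run on $U$ with $q$ sections, reaches $R$. It can therefore be computed in polynomial time.

**Proposition 4.1.** *Let $x$ be a binary vector for which the sections $S_i=\{v:x_{vi}=1\}$, $i\in[p]$, are nonempty. Then $A(\mathcal S)\ge R$ if and only if*
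$$\sum_{i\in[p]}\sum_{v\notin T_i}x_{vi}\ge1\qquad\text{for all }\mathcal T=(T_1,\dots,T_p)\text{ with }A(\mathcal T)<R. \tag{4}$$
*In that case, for every nonempty $Q\subseteq[p]$ and every $U\subseteq V$ such that $\eta=\eta(U,|Q|,R)$ is finite,*
$$\sum_{i\in Q}\sum_{v\in U}x_{vi}+\eta\sum_{i\in Q}\sum_{v\notin U}x_{vi}\ge\eta. \tag{5}$$

*Proof.* If (4) fails for $\mathcal T$, then $S_i\subseteq T_i$ for all $i$, so $A(\mathcal S)\le A(\mathcal T)<R$. If $A(\mathcal S)<R$, then (4) fails for $\mathcal T=\mathcal S$.

In (5), the second term suffices unless all sections indexed by $Q$ lie in $U$. If they do, they form an assignment with availability at least $A(\mathcal S)\ge R$, so its size is at least $\eta$. $\square$

Inequalities (5) are the Generalized Cover inequalities of [4]. The cases $U=V$ and $|Q|=1$ are its Chain Cover and Node Cover inequalities.

## 5 COMPARISON WITH EARLIER PROOFS

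The other proofs of optimality known to us have two stages. The first replaces every section $S_i$ by $[\,|S_i|\,]$. The second balances the sizes, in one of three ways.

1. In [4], the least available node of a large section of an optimal assignment is moved to a small section. The two new availabilities and their effect on $A$ are computed to reach a contradiction.
2. The same exchange can be justified by the weakest-component rule of [2, 3]. This shortens the computation, but still relies on the first stage to ensure that the smaller section is the weaker one.
3. One can show that $t\mapsto\log a([t])$ is concave, and then prove or cite the optimality of marginal allocation [6, 7], or argue by majorization as in [5, 10].

These arguments are elementary too, but Proposition 3.1 needs neither stage. It never compares the availabilities of two sections of an assignment or two marginal gains, and it takes no quotient or logarithm. A single observation replaces both stages: a section with at least $h$ nodes contains a node no better than the $h$-th best. Properties (a) and (b) are deduced afterwards, and the optimality of the algorithm does not depend on them.

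## 6 FINAL REMARKS AND NEXT STEPS

We have derived the optimality of the greedy VNF assignment from one identity and the pigeonhole principle.

The induction also applies when only some of the sections are required. Let $A_k(\mathcal S)$ be the probability that at least $k$ sections work when all replicas fail independently, with $A_k=1$ for $k\le0$. Conditioning on one replica gives
$$A_k(\mathcal S)=a_vA_{k-1}(\mathcal S')+(1-a_v)A_k(\mathcal S''),\qquad A_{k-1}(\mathcal S')\ge A_k(\mathcal S'').$$
With this in place of (2), the proof of Proposition 3.1, run for all $k$ at once, shows that $A_k(\mathcal S)\le A_k(\mathcal B)$ under the same hypotheses. Results of this kind for identical spares appear in [8].

The proof does use that all sections draw on the same nodes with the same availabilities, and that replicas fail independently. Function-dependent availabilities, and the joint failure of replicas hosted on one node, are not covered.
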